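# Deciding separability of large systems with bounded-copy observables takes almost as many expectation values as tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Observables acting on several copies of a state give direct access to its nonlinear properties. For two qubits, one four-copy expectation value decides whether the state is entangled. We show that this economy disappears in high dimension. Consider states on $\mathbb C^d\otimes\mathbb C^d$ with $d\geqslant10$, and fix any bound on the number of copies per observable. Deciding the separability of every state then takes at least
$$s=(d-5)^2(d-6)^2-2d^2=d^4-O(d^3)$$
exact expectation values, even if the observables are chosen adaptively and the values are processed arbitrarily. Tomography takes $d^4-1$. The same lower bound holds for the exact prediction of any faithful entanglement measure. If the observables are fixed in advance and their copy numbers sum to less than $s$, they fail already at inverse-polynomial distance from the separable set. The bound on the copies is essential for adaptive protocols: without it, $4\log_2d+O(1)$ exact values are necessary and sufficient. We also give consequences for the number of measured qubits, genuine multipartite entanglement and entanglement-breaking channels.

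## I. Introduction

Every real polynomial in the entries of a density operator is the expectation of an observable on several copies of the state [1]. This fact underlies the program of measuring entanglement without reconstructing the state [2]. For two qubits the program has been very successful. Four expectation values determine the concurrence [3], and one decides separability [4], whereas tomography needs fifteen. Augusiak, Demianowicz and Horodecki asked whether a single observable can decide separability in higher dimensions as well [4].

Kardashin, Balkybek, Palyulin and Antipin [5] proposed to learn such observables from labeled states. They predict a label as a function of $\operatorname{Tr}H\rho^{\otimes c}$, and find numerically that the prediction of the two-qubit negativity improves with $c$ (see also [6]). They ask how few qubits need to be read out. They also ask how well the approach can work for entanglement measures of larger systems, for genuine multipartite entanglement, and for channel capacities.

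Behind the questions about entanglement lies a basic one: how many expectation values determine whether a state is entangled? For fixed single-copy observables, a tomographically complete set is needed [7–9]. The two-qubit examples suggest that additional copies might remove most of this cost. In this work we show that, in high dimension, they remove only a vanishing fraction of it.

For states on $\mathbb C^d\otimes\mathbb C^d$ with $d\geqslant 10$, put
$$s=s(d)=(d-5)^2(d-6)^2-2d^2 .\tag{1}$$
We prove the following worst-case statements about deterministic protocols that receive exact expectation values.

1. For every bound $c$ on the number of copies per observable, deciding separability takes at least $s$ values, even adaptively (Theorem 1). The optimal number is therefore $(1-o(1))d^4$, uniformly in $c$. This covers every finite list of observables fixed in advance.
2. If fixed observables act on $c_1,\dots,c_k$ copies and $\sum_ic_i<s$, they confuse some separable state with a state at trace distance $d^{-O(1)}$ from all separable states (Theorem 2).
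3. If the number of copies can be chosen adaptively and without bound, the optimal number of values drops to $4\log_2d+O(1)$ (Theorem 3).

Section II defines the model, and Section III discusses earlier work. Section IV reduces separability to a problem about the positive orthant and analyzes that problem. Section V states the theorems and their consequences, and Section VI discusses their scope. The Appendix contains the construction of the hard states.

## II. Methods

### A. Problem statement

Let $\mathcal S$ be the set of separable states on $\mathbb C^d\otimes\mathbb C^d$, and let
$$\delta(\rho)=\min_{\sigma\in\mathcal S}\|\rho-\sigma\|_1 .$$
We write $\rho^\Gamma$ for the partial transpose and call $\rho$ PPT if $\rho^\Gamma\geqslant0$. A function $E\geqslant0$ on states is *faithful* if it vanishes exactly on $\mathcal S$. Examples are the entanglement of formation and the relative entropy of entanglement.

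A *query* is a Hermitian operator $H$ on $c\geqslant1$ copies, and its answer is the real number
$$v=\operatorname{Tr}H\rho^{\otimes c}.$$
As functions of $\rho$, these answers are exactly the real polynomials of degree at most $c$ [1]. We do not restrict the norm, locality or circuit complexity of $H$.

A *protocol* makes $k$ queries, and its *record* on $\rho$ is the list of answers $(v_1,\dots,v_k)$. In an *adaptive* protocol the $i$th query is an arbitrary function of $v_1,\dots,v_{i-1}$. A protocol *determines* a property if states with equal records have the same value of that property. Thus any post-processing is allowed. A protocol that determines a faithful measure also decides separability.

We use the same terminology when the unknown is a point $x\in\mathbb R^s$ and the queries are functions of $x$.

### B. Semialgebraic tools

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We use the following standard facts [10, 11].

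**(T1)** A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. A first-order statement that holds in $\mathbb R$ holds in every real closed field containing $\mathbb R$.

**(T2)** From a semialgebraic family of nonempty sets, one can select a point of each set by a semialgebraic function of the parameter.

**(T3)** A nonempty semialgebraic set $A$ has the same dimension as its Zariski closure, and $\dim(\overline A\setminus A)<\dim A$.

**(T4)** The value of a semialgebraic function is algebraic over the field generated by its arguments and the coefficients in its definition. This also holds in real closed extensions.

To see (T4), substitute the arguments into a description of the graph. If none of the resulting nonzero univariate polynomials vanished at the value, the graph would contain an interval above one point.

By Carathéodory's theorem and (T1), the set $\mathcal S$ is semialgebraic.

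## III. Relation to the literature

The closest results are those of Lu *et al.* [7], Carmeli *et al.* [8] and Yu [9]. They show that fixed single-copy observables decide entanglement only if they determine the state. Lu *et al.* also point out that joint measurements on two copies already escape this conclusion. Quantitative limitations are known for single-copy criteria on random states [12] and for families of positive maps [13].

On the constructive side, Rico and Huber [14] build multi-copy witnesses from trace polynomials. Fraser *et al.* [15] give a countable complete family of invariant witnesses, and note that $\mathcal S$ has a finite polynomial description. Theorem 1 bounds from below the number of polynomials in any such description, whatever their degrees.

Our hard states lie next to a face of $\mathcal S$ that is a simplex. Faces that are simplices or polytopes were studied in [16–18], and the idea of obtaining PPT entangled states by stepping across a facet is due to Ha and Kye [18]. Large polyhedral faces of moment cones appear in [19]. We need a large face together with polynomial bounds on distances to $\mathcal S$. We obtain one by writing the classical equations of Prony's method as bilinear constraints.

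Rabin [20] proved that deciding $x\geqslant0$ in $\mathbb R^s$ takes $s$ sign tests (see also [21]). Lemma 2 borrows the idea of changing the signs of infinitesimal coordinates while preserving leading terms. This idea comes from the theory of fans [22] and from Grigoriev's lower bounds [23]. Those decision and communication models use finite trees that branch on signs. Here the next polynomial may depend arbitrarily on the exact earlier values. This changes the problem: by Theorem 3, the linear lower bound fails in our model unless the degree is bounded. A similar exponential gain from adaptivity is known for approximate recovery from continuous measurements [24].

The degree count in Lemma 3 is modeled on the Chevalley–Warning argument.

## IV. Theoretical arguments

### A. An orthant in the separable set

The only property of entanglement that our main lower bounds need is the following. It is proved in the Appendix.

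**Lemma 1.** *There is an absolute constant $\gamma_0>0$ with the following property. For every $d\geqslant10$ there is an affine map $x\mapsto\rho(x)$ from $[-d^{-4},2]^s$ to the PPT states on $\mathbb C^d\otimes\mathbb C^d$ such that $\rho(x)$ is separable when all $x_j\geqslant0$, and*
$$\delta(\rho(x))\geqslant\gamma_0\,d^{-18}x_j^2\qquad\text{whenever }x_j<0 .\tag{2}$$

On this family a $c$-copy query is a polynomial of degree at most $c$ in $x$. It remains to understand how many polynomial values decide whether $x\geqslant0$. In the rest of this section, $s$ is any positive integer.

### B. Adaptive queries of bounded degree

**Lemma 2.** *For every $c$ there is $\eta=\eta(s,c)\in(0,1)$ with the following property. Every adaptive protocol with $k<s$ polynomial queries of degree at most $c$ gives the same record to some $x\in[0,1]^s$ and some $x'\in[-1,1]^s$ with $\min_jx'_j\leqslant-\eta$.*

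*Proof.* By padding we may take $k=s-1$. Call a protocol $\eta$-good if it has no such pair $x,x'$. Suppose that an $\eta$-good protocol exists for every $\eta\in(0,1)$.

*Step 1: a semialgebraic family of protocols.* Identify a query $p_i$ with its coefficient vector, which has a fixed finite length because the degree is bounded. For every $\eta\in(0,1)$ the following first-order formula holds:
$$\exists p_1\,\forall v_1\cdots\exists p_k\,\forall v_k:\quad\text{no pair }x,x'\text{ as above has }p_i(x)=p_i(x')=v_i\text{ for all }i .$$
Apply (T1) and (T2) to the existential quantifiers from left to right. We obtain $\eta$-good protocols whose $i$th query is a semialgebraic function of $(\eta,v_1,\dots,v_{i-1})$. The set
$$A=\{(\eta,v):\ v\text{ is the record of some }x\in[0,1]^s\text{ under the protocol for }\eta\}$$
is semialgebraic too. By (T1), these protocols remain good over every real closed extension of $\mathbb R$.

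*Step 2: an infinitesimal input.* Order $\mathbb Q^{s+1}$ lexicographically, so that its standard basis satisfies $e_0>e_1>\dots>e_s>0$. Let $C$ be the field of Hahn series $\sum_g a_gt^g$ with complex coefficients and well-ordered support in $\mathbb Q^{s+1}$. The leading term of a series is the term of least exponent. The subfield $R$ of series with real coefficients is real closed, and the sign of a series is the sign of its leading coefficient [25].

Run the protocol over $R$ with
$$\eta=t^{e_0},\qquad x_j=t^{e_j}.$$
Then $0<\eta<x_j<1$. Let $v$ be the record, and let $K_i$ be the field of elements of $C$ that are algebraic over $\mathbb C(\eta,v_1,\dots,v_i)$. By (T4), the coefficients of the $i$th query lie in $K_{i-1}$.

Let $\Lambda$ be the $\mathbb Q$-span of the leading exponents of the nonzero elements of $K_k$. Series with linearly independent leading exponents are algebraically independent over $\mathbb C$, since distinct monomials in them have distinct leading exponents. Hence $\dim\Lambda\leqslant k+1=s$.

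Choose a primitive integer vector $w\in\mathbb Z^{s+1}$ orthogonal to $\Lambda$. Since $e_0\in\Lambda$, we have $w_0=0$. Therefore $w_j$ is odd for some $j\geqslant1$. Define an automorphism of $C$ by
$$\tau\Big(\sum_ga_gt^g\Big)=\sum_g e^{\mathrm i\pi\langle w,g\rangle}a_gt^g .$$
It fixes $\mathbb C$ and $\eta$, and it sends $x_j$ to $(-1)^{w_j}x_j$. It preserves the leading term of every series whose leading exponent is in $\Lambda$.

*Step 3: $\phi=\tau^2$ fixes $K_k$ pointwise.* The map $\phi$ fixes $\mathbb C$, $\eta$ and every $x_j$. Suppose that it fixes $v_1,\dots,v_i$, and let $a\in K_i$. Then $\phi$ permutes the roots in $C$ of the minimal polynomial of $a$ over $\mathbb C(\eta,v_1,\dots,v_i)$. Thus $b=\phi a-a$ lies in $K_i$, and $\phi^Na=a$ for some $N\geqslant1$.

If $b\ne0$, the series $b,\phi b,\dots,\phi^{N-1}b$ all have the same leading term. Their sum is $\phi^Na-a=0$, which is impossible. So $\phi$ fixes $K_i$. If $i<k$, it then fixes the coefficients of the next query, and hence its answer $v_{i+1}$. The claim follows by induction.

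*Step 4: the contradiction.* Let $K=K_k\cap R$. By Step 3, every exponent $g$ occurring in an element of $K$ has $\langle w,g\rangle\in\mathbb Z$. Thus $\tau$ maps $K$ into $R$. It preserves leading terms on $K$, and hence signs. It therefore preserves every semialgebraic relation, defined over $\mathbb R$, among elements of $K$.

Apply this to the graphs of the functions that select the queries. By induction on $i$, the $i$th query on the input $x'=\tau x$ is the image under $\tau$ of the $i$th query on $x$, and its answer is $\tau v_i$. So $x'$ has record $\tau v$.

Applying the same observation to $A$ gives $(\eta,\tau v)\in A$. Hence $x'$ shares its record with a point of $[0,1]^s$ over $R$. But $x'\in[-1,1]^s$, and $x_j'=-x_j<-\eta$ when $w_j$ is odd. This contradicts goodness over $R$. ∎

### C. Fixed queries of small total degree

When the total degree is below $s$, we can leave the orthant along a curve on which all the answers stay constant. This gives an explicit margin.

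**Lemma 3.** *Let $p_1,\dots,p_k$ be real polynomials on $\mathbb R^s$ with $\deg p_i\leqslant c_i$, where $c_i\geqslant1$ and $\sum_ic_i<s$. There are $x\in[0,1]^s$ and $x'\in\mathbb R^s$ such that $p_i(x)=p_i(x')$ for all $i$, and*
$$\|x'-x\|_1\leqslant\frac1{16s^3},\qquad \min_jx_j'\leqslant-\frac1{96s^5}.$$

*Proof.* Let $r$ be the maximal rank of the Jacobian of $(p_1,\dots,p_k)$. If $r=0$, all $p_i$ are constant and the claim is immediate. Otherwise, reorder the polynomials so that the first $r$ attain this rank.

For a set $I$ of $r$ coordinates, let $J_I$ be the corresponding Jacobian minor of $p_1,\dots,p_r$. Then
$$\deg J_I\leqslant\sum_{i\leqslant r}(c_i-1)<s-r .\tag{3}$$

Consider triples $(I,T,x)$ in which $|I|=r$, $I\subseteq T\subseteq\{1,\dots,s\}$, and $x\in[0,1]^s$ vanishes outside $T$. Fix a triple maximizing
$$(2s)^{-|T|}\,|J_I(x)| .$$
The maximum exists by compactness and is positive.

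We claim that $T$ omits a coordinate. Suppose it does not. For a set $S$ disjoint from $I$, let $x^S$ be $x$ with the coordinates in $S$ set to zero. By (3), every monomial of $J_I$ omits one of the $s-r$ variables outside $I$. Therefore
$$\sum_{S:\,S\cap I=\emptyset}(-1)^{|S|}J_I(x^S)=0 .$$
Maximality gives $|J_I(x^S)|\leqslant(2s)^{-|S|}|J_I(x)|$. Isolating the term $S=\emptyset$, we get
$$1\leqslant\Big(1+\frac1{2s}\Big)^s-1\leqslant e^{1/2}-1<1,$$
a contradiction.

Choose $j\notin T$, so that $x_j=0$, and put $L=I\cup\{j\}$. Define a polynomial vector field $X=\sum_{l\in L}X_l\partial_l$ by
$$Xf=\frac1{J_I(x)}\det\frac{\partial(f,p_1,\dots,p_r)}{\partial(y_j,y_I)} ,$$
where $y$ is the variable point and $J_I(x)$ is a constant. All Jacobian minors of order $r+1$ vanish, so $Xp_i=0$ for every $i\leqslant k$. Moreover, $X_j(x)=1$ and $X_l=\pm J_{L\setminus\{l\}}/J_I(x)$.

Freeze the coordinates outside $L$ at their values in $x$. For $y_L\in[0,1]^L$, the triple $(L\setminus\{l\},T\cup\{j\},y)$ is admissible. Maximality then gives $|X_l|\leqslant2s$ on this cube.

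Markov's inequality states that $\max_{[0,1]}|f'|\leqslant2s^2\max_{[0,1]}|f|$ for polynomials of degree at most $s$. Applying it repeatedly bounds each derivative of $X_l$ of order $m$ at $x$ by $2s(2s^2)^m$. For $h\in\mathbb R^L$ with $\|h\|_1\leqslant1/(16s^3)$, Taylor's formula now yields
$$|X_l(x+h)-X_l(x)|\leqslant2s\big(e^{2s^2\|h\|_1}-1\big)\leqslant\tfrac12 .$$
On this ball we thus have $X_j\geqslant1/2$ and $\|X\|_1\leqslant3s^2$.

Follow the flow of $-X$ from $x$ for time $1/(48s^5)$. The trajectory stays in the ball, preserves every $p_i$, and decreases the $j$th coordinate by at least $1/(96s^5)$. Its endpoint is the required $x'$. ∎

### D. Adaptive queries of unbounded degree

**Lemma 4.** *Suppose that an adaptive protocol with $k$ real-analytic queries decides whether $x\geqslant0$ on an open cube around $0\in\mathbb R^s$. Then $s<2^k$.*

*Proof.* We use induction on $k$. No protocol with $k=0$ works, since the answer is not constant.

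Suppose $k\geqslant1$ and $s\geqslant2^k$. Put $m=2^{k-1}$, write $x=(y,z)\in\mathbb R^m\times\mathbb R^{s-m}$, and let $f$ be the first query.

If $f(y,0)$ is constant, the remaining $k-1$ queries decide whether $y\geqslant0$ on the slice $z=0$.

Otherwise, analyticity gives a point $(y^*,0)$ of the cube at which $\nabla_yf\neq0$ and all coordinates of $y^*$ are positive. The implicit function theorem gives an analytic map $y(z)$ near $z=0$, with positive coordinates, such that $f(y(z),z)$ is constant. Composed with $z\mapsto(y(z),z)$, the remaining $k-1$ queries decide whether $z\geqslant0$.

In both cases $k-1$ queries suffice in dimension at least $2^{k-1}$, contrary to the induction hypothesis. ∎

## V. Results

### A. Any bounded number of copies

**Theorem 1.** *Let $d\geqslant10$ and $c\geqslant1$. There is $\varepsilon(d,c)>0$ with the following property. Every adaptive protocol with fewer than $s(d)$ queries, each on at most $c$ copies, gives the same record to some separable state and some PPT state $\rho$ with $\delta(\rho)\geqslant\varepsilon(d,c)$.*

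*Consequently, the least number of such queries that decides separability, or determines a given faithful measure, lies between $s(d)=d^4-O(d^3)$ and $d^4-1$.*

*Proof.* Restrict the protocol to the states $\rho(d^{-4}x)$ with $x\in[-1,1]^s$, and apply Lemma 2. By Lemma 1 we may take $\varepsilon=\gamma_0d^{-26}\eta(s,c)^2$. The upper bound is tomography. ∎

The margin does not depend on the observables. For a continuous faithful measure $E$, every prediction based on such a protocol therefore has worst-case error at least
$$\tfrac12\min\{E(\rho):\delta(\rho)\geqslant\varepsilon(d,c)\}>0 .\tag{4}$$
No amount of training removes this error, even with observables of unbounded norm.

### B. Inverse-polynomial accuracy

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $d\geqslant10$, and let fixed observables $H_1,\dots,H_k$ act on $c_1,\dots,c_k$ copies, with*
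$$c_1+\dots+c_k<s(d).$$
*Then some separable state $\sigma$ and some PPT state $\rho$ satisfy*
$$\operatorname{Tr}H_i\rho^{\otimes c_i}=\operatorname{Tr}H_i\sigma^{\otimes c_i}\quad\text{for all }i,\qquad\delta(\rho)\geqslant\gamma\,d^{-58}.$$

*Proof.* Apply Lemma 3 to $p_i(x)=\operatorname{Tr}H_i\rho(x)^{\otimes c_i}$. For $d\geqslant10$ we have $2d^2\leqslant s\leqslant d^4$, so both resulting points lie in $[-d^{-4},2]^s$. Some coordinate of $x'$ is at most $-d^{-20}/96$. Inequality (2) gives the claim with $\sigma=\rho(x)$ and $\rho=\rho(x')$. ∎

By Pinsker's inequality, the relative entropy of entanglement is at least $\delta^2/2$ in natural units. The entanglement of formation is at least as large [26]. Under the assumptions of Theorem 2, neither can be predicted with worst-case error below $\gamma^2d^{-116}/4$. This includes a single observable on as many as $s(d)-1$ copies, followed by an arbitrary calibration function.

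### C. An unbounded number of copies

**Theorem 3.** *Let $d\geqslant10$. Let $k^*$ be the least number of queries of an adaptive protocol that decides separability when the number of copies may depend on earlier answers without a uniform bound. Then*
$$\lceil\log_2(s(d)+1)\rceil\leqslant k^*\leqslant\lceil4\log_2d\rceil+1 .$$

*Proof.* The lower bound follows from Lemmas 1 and 4.

For the upper bound, identify the trace-one Hermitian operators with $\mathbb R^M$, where $M=d^4-1$. Set $Z_0=\mathbb R^M$. Given $Z_l$, put $A_l=Z_l\setminus\mathcal S$, and let $Z_{l+1}$ be the Zariski closure of $\overline{A_l}\setminus A_l$. These algebraic sets are nested, and (T3) gives $Z_{M+1}=\emptyset$. Write $Z_l=\{h_l=0\}$ for a single real polynomial $h_l$, with $h_0=0$ and $h_{M+1}=1$.

Binary search with $\lceil\log_2(M+1)\rceil$ of the queries $h_l$ finds the index $l$ for which $\rho\in Z_l\setminus Z_{l+1}$. At the end we also know the nonzero number $y=h_{l+1}(\rho)$, since either it was queried or $l=M$.

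Let $Y$ be the compact set of states with $h_l=0$ and $h_{l+1}=y$. It is disjoint from $Z_{l+1}$, so $Y\setminus\mathcal S=Y\cap\overline{A_l}$ is compact. By the Stone–Weierstrass theorem, some polynomial is positive on $Y\cap\mathcal S$ and negative on $Y\setminus\mathcal S$. Querying it decides separability. ∎

This protocol uses finitely many copies per observable on each state. For large $d$, Theorem 1 shows that the degree of its last query cannot be bounded uniformly.

### D. Number of measured qubits

In [5], a circuit acts on copies of the state and possibly on auxiliary qubits, after which $m$ qubits are measured. We can find the smallest useful $m$ exactly, even when the whole outcome distribution is available.

**Corollary 1.** *Consider states of $n\geqslant12$ qubits, with $n$ even, split into two equal halves. Suppose that a fixed circuit acts on any finite number of copies and auxiliary qubits, and that the exact distribution of its $m$ measured qubits decides separability. Then $m\geqslant2n$. The value $m=2n$ is attained with one copy.*

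*Proof.* The distribution is specified by $2^m-1$ expectation values, so $2^m>s(d)$ with $d=2^{n/2}\geqslant64$. In this range,
$$s(d)/d^4=(1-5/d)^2(1-6/d)^2-2/d^2>1/2 .$$
Hence $2^m>2^{2n-1}$. Conversely, an informationally complete measurement with $4^n$ outcomes has a Naimark extension that reads out $2n$ qubits. ∎

### E. Predicting the negativity

The hard states above are PPT, so the negativity $N(\rho)=\|\rho^\Gamma\|_1-1$ vanishes on them. The negativity is in fact quadratically cheaper than any faithful measure.

**Proposition 1.** *For every $d\geqslant2$, the least number of fixed multi-copy observables that determines $N$ is $d^2-1$.*

*Proof.* Sufficiency is known [2, 27]: the moments $\operatorname{Tr}(\rho^\Gamma)^m$ with $2\leqslant m\leqslant d^2$ determine the spectrum of $\rho^\Gamma$.

Suppose that polynomials $p_1,\dots,p_k$ determine $N$. Take a two-qubit Bell state mixed with a little white noise on the full space. On a small open ball of states around it, $\rho^\Gamma$ has exactly one negative eigenvalue $\lambda=-N/2$. On this ball $\lambda=f(p_1,\dots,p_k)$, where $f$ is semialgebraic by (T1).

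Let $F$ be a finitely generated field containing the coefficients of the $p_i$ and of a definition of $f$. Pick $\rho$ in the ball whose $d^4-1$ real matrix coordinates are algebraically independent over $F$. By (T4), $\lambda$ is algebraic over $F'=F(p_1(\rho),\dots,p_k(\rho))$.

The map $(z,\rho)\mapsto z\mathbb 1-\rho^\Gamma$ is an affine bijection from $\mathbb R\times\{\operatorname{Tr}\rho=1\}$ onto the Hermitian matrices, and the determinant is an irreducible polynomial. By Gauss's lemma, the characteristic polynomial of our $\rho^\Gamma$ is therefore irreducible over $F(\rho)$. It thus divides every polynomial over $F'$ that vanishes at $\lambda$.

It follows that all eigenvalues, and hence all the moments, are algebraic over $F'$. The $d^2-1$ moments are algebraically independent over $F$, so $k\geqslant d^2-1$. ∎

In particular, exact prediction of the two-qubit negativity takes three fixed observables, however many copies they act on.

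### F. Genuine multipartite entanglement and channels

**Corollary 2.** *Consider adaptive protocols with a bounded number of copies per query.*

*(a) Deciding whether a state of $2m$ qubits, $m\geqslant5$, is genuinely multipartite entangled takes at least $s(2^{m-1}-1)=(\frac1{16}-o(1))\,4^{2m}$ queries.*

*(b) Deciding whether a channel from dimension $d\geqslant10$ to dimension $d+1$ is entanglement breaking takes at least $s(d)$ queries on its Choi state.*

*Proof.* (a) The $m$-qubit vectors that are product across some cut form a projective variety of dimension at most $2^{m-1}$. A generic subspace $V$ of dimension $2^{m-1}-1$ therefore contains none of them (see [28]).

Suppose that a nonzero vector in $V\otimes V$ is product across a cut that splits one of the two halves. Contracting the other half with a suitable computational basis vector gives a nonzero vector in $V$ that is product across a cut, which is impossible. Hence a state supported on $V\otimes V$ is biseparable exactly when it is separable between the halves. Apply Theorem 1 with $d=\dim V$.

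(b) Add a level $|{\perp}\rangle$ to the second system, and let $\rho_A$ be the first marginal of $\rho$. The affine map
$$\rho\mapsto\frac1d\big[\rho+(\mathbb 1-\rho_A)\otimes|{\perp}\rangle\langle{\perp}|\big]$$
produces a Choi state that is separable exactly when $\rho$ is. A channel is entanglement breaking exactly when its Choi state is separable [29]. Queries pull back to polynomials of no larger degree, so Theorem 1 applies. ∎

## VI. Discussion

We have shown that observables on a bounded number of copies save at most $O(d^3)$ of the $d^4-1$ expectation values of tomography when the task is to decide separability exactly. The obstruction is a corner of $\mathcal S$ at which nearly $d^4$ independent inequalities meet. It does not depend on the difficulty of training or post-processing.

The bounds concern the worst case, and they count expectation values. They do not bound the total number of samples, and they do not exclude accurate regression on typical states or on structured families. Our construction says nothing for $d<10$, so the optimal count for two qutrits remains open. Channel capacities are also not covered.

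Accuracy is the main direction for further work. The margin $\varepsilon(d,c)$ in Theorem 1 is not explicit. It must tend to zero as $c$ grows, because one polynomial can approximate $\delta$ uniformly. The exponent in Theorem 2 has not been optimized, and we make no claim at constant accuracy. It would be interesting to find the full trade-off between the number of observables, the number of copies and the error.

## Appendix: Proof of Lemma 1

In this Appendix, $n=d-5$, $\omega=e^{2\pi\mathrm i/n}$ and $\zeta=e^{\mathrm i\pi/4}$. All implied constants are absolute. For an ordered pair $\alpha=(j,l)$ of distinct elements of $\{1,\dots,n\}$, put
$$u_\alpha=e_j+\zeta e_l\in\mathbb C^n,\qquad\lambda_\alpha=\omega^j,\qquad\mu_\alpha=\omega^l .$$

### 1. A stable system of equations

**Lemma 5.** *Let $u\in\mathbb C^n$ and $\lambda,\mu\in\mathbb C$ have norms at most $10$, and suppose that*
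$$|(\omega^m-\lambda)(\omega^m-\mu)u_m|\leqslant\theta\quad\text{for all }m,\tag{A1}$$
$$\Big|\sum_mu_m-(1+\zeta)\Big|\leqslant\theta,\qquad\Big|\sum_m\omega^mu_m-(\lambda+\zeta\mu)\Big|\leqslant\theta .\tag{A2}$$
*If $n^4\theta$ is below a sufficiently small absolute constant, then $(u,\lambda,\mu)$ is either*

*(i) within $O(n^4\theta)$ of some $(u_\alpha,\lambda_\alpha,\mu_\alpha)$, or*

*(ii) within $O(\sqrt{n^3\theta})$ of some $((1+\zeta)e_j,\omega^j,\omega^j)$.*

*Proof.* Let $\omega^j$ and $\omega^l$ be roots nearest to $\lambda$ and $\mu$, respectively. Distinct roots are at least $4/n$ apart. Thus $|\omega^m-\lambda|\geqslant2/n$ for $m\ne j$, and $|\omega^m-\mu|\geqslant2/n$ for $m\neq l$. By (A1),
$$\sum_{m\ne j,l}|u_m|\leqslant n^3\theta .$$

Suppose $j=l$. Then $u_j=1+\zeta+O(n^3\theta)$. Put $y=\omega^j-\lambda$ and $z=\omega^j-\mu$. The hypotheses give $yz=O(\theta)$ and $y+\zeta z=O(n^3\theta)$. Since $y$ and $z$ are bounded, both $y^2$ and $z^2$ are $O(n^3\theta)$. This is case (ii).

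Suppose $j\ne l$. Then (A1) gives
$$(\omega^j-\lambda)u_j=O(n\theta),\qquad(\omega^l-\mu)u_l=O(n\theta).\tag{A3}$$
Subtract $\mu$ times, or $\lambda$ times, the first expression in (A2) from the second. Together with (A3), this yields
$$(\omega^j-\mu)u_j=\lambda-\mu+O(n^3\theta),\qquad(\omega^l-\lambda)u_l=\zeta(\mu-\lambda)+O(n^3\theta).\tag{A4}$$

By (A2), one of $|u_j|,|u_l|$ is at least $1/2$. The corresponding equation in (A4) gives $|\lambda-\mu|\geqslant1/(2n)$. Both equations then give $|u_j|,|u_l|=\Omega(1/n)$. By (A3), $\lambda=\omega^j+O(n^2\theta)$ and $\mu=\omega^l+O(n^2\theta)$.

Substituting into (A4), we find that $(\omega^j-\mu)(u_j-1)$ and $(\omega^l-\lambda)(u_l-\zeta)$ are $O(n^3\theta)$. The first factors have modulus at least $2/n$, so case (i) holds. ∎

### 2. A rigid family of product states

For each of the $n^2(n-1)^2$ labels $\xi=(\alpha,\beta)$, define
$$a_{\alpha\beta}=(1,\ u_\alpha,\ \lambda_\alpha,\ \lambda_\beta,\ \mu_\beta,\ \lambda_\beta\mu_\beta)\in\mathbb C^d,\qquad z_\xi=\tfrac17\,a_{\alpha\beta}\otimes a_{\beta\alpha}.$$
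Since $\|a_{\alpha\beta}\|^2=7$, each $P_\xi=|z_\xi\rangle\langle z_\xi|$ is a pure product state.

Let $Q$ project onto the orthogonal complement of the span of the $z_\xi$. With $|0\rangle$ the first basis vector, put
$$G=\mathbb 1-49\,|00\rangle\langle00| .$$
Then $\|G\|=48$ and $\operatorname{Tr}GP_\xi=\operatorname{Tr}QP_\xi=0$.

**Lemma 6.** *There is an absolute constant $C_0$ such that every unit product vector $\psi$ satisfies*
$$\min_\xi\big\||\psi\rangle\langle\psi|-P_\xi\big\|_1\leqslant20\langle\psi|G|\psi\rangle+C_0d^5\|Q\psi\| .\tag{A5}$$

*Proof.* Put $q=\|Q\psi\|$. The left side is at most $2$, so we may assume $\langle\psi|G|\psi\rangle<1/10$. By taking $C_0$ large, we may also assume that $d^5q$ is below any chosen absolute constant.

The first assumption means that $\psi$ is proportional to $a\otimes b$, where
$$a=(a_0,u,\kappa,\lambda',\mu',\nu'),\qquad b=(b_0,u',\kappa',\lambda,\mu,\nu),$$
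$a_0=b_0=1$ and $\|a\|^2\|b\|^2<55$. In particular, $\|a\|,\|b\|<10$.

Consider the bilinear forms
$$\kappa b_0-a_0\lambda,\qquad\kappa\mu-a_0\nu,\qquad u_m\big(\omega^{2m}b_0-\omega^m(\lambda+\mu)+\nu\big),$$
$$b_0\sum_mu_m-(1+\zeta)a_0b_0,\qquad b_0\sum_m\omega^mu_m-a_0(\lambda+\zeta\mu).$$
Each is a linear functional of $a\otimes b$, of norm $O(\sqrt n)$, that vanishes on every $z_\xi$. Their values at $a\otimes b$ are therefore $O(\sqrt n\,q)$.

It follows that $\kappa=\lambda+O(\sqrt n\,q)$ and $\nu=\lambda\mu+O(\sqrt n\,q)$. Also, $(u,\lambda,\mu)$ satisfies (A1) and (A2) with $\theta=O(\sqrt n\,q)$. The family $\{z_\xi\}$ is invariant under exchanging the two systems, so the same conclusions hold for the primed variables.

Apply Lemma 5 to both triples. In either of its cases, the last four coordinates of $a$ and of $b$ have modulus close to $1$. The squared norm of $u$, or of $u'$, is close to $2$ in case (i) and to $2+\sqrt2$ in case (ii). Since $7(7+\sqrt2)>58$, case (ii) for either triple would contradict $\|a\|^2\|b\|^2<55$.

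Both triples are thus in case (i). For some $\xi=(\alpha,\beta)$, the vectors $a$ and $b$ are within $O(d^5q)$ of $a_{\alpha\beta}$ and $a_{\beta\alpha}$. Hence $\||\psi\rangle\langle\psi|-P_\xi\|_1=O(d^5q)$. As $\operatorname{Tr}GP_\xi=0$, we also have $|\langle\psi|G|\psi\rangle|=O(d^5q)$. This proves (A5). ∎

### 3. Negative weights force entanglement

For $\alpha=(j,l)$, let $E_\alpha$ be the Hermitian operator on $\mathbb C^d$ with quadratic form $\operatorname{Re}(\bar\zeta\,\bar u_ju_l)$, where $u$ is the $\mathbb C^n$ block of the argument. Its norm is $1/2$. The form equals $1$ at $u_\alpha$. It equals $\operatorname{Re}\bar\zeta^{\,2}=0$ at $u_{(l,j)}$, and it vanishes at the remaining $u_{\alpha'}$. Therefore $W_\xi=49\,E_\alpha\otimes E_\beta$ satisfies
$$\|W_\xi\|<13,\qquad\operatorname{Tr}W_\xi P_{\xi'}=\begin{cases}1,&\xi'=\xi,\\0,&\xi'\ne\xi.\end{cases}$$

Compare a unit product vector $\psi$ with the nearest $P_{\xi'}$ and use (A5). This gives
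$$\langle\psi|(W_\xi+260\,G)|\psi\rangle\geqslant-13C_0d^5\|Q\psi\| .$$
By concavity of the square root, every separable $\sigma$ satisfies
$$\operatorname{Tr}(W_\xi+260\,G)\sigma\geqslant-13C_0d^5\sqrt{\operatorname{Tr}Q\sigma}.$$

Now let $\rho=\sum_\xi w_\xi P_\xi$ be a state with real weights, and let $\sigma$ be a nearest separable state. Then $\operatorname{Tr}Q\sigma\leqslant\delta(\rho)\leqslant2$, and so
$$w_\xi=\operatorname{Tr}(W_\xi+260\,G)\rho\geqslant-O\big(\delta(\rho)\big)-13C_0d^5\sqrt{\delta(\rho)}\geqslant-O\big(d^5\sqrt{\delta(\rho)}\big).\tag{A6}$$

### 4. The affine family

Among the $z_\xi$, choose a basis of their span whose determinant has maximal modulus. By Cramer's rule, every $z_\xi$ has coefficients of modulus at most $1$ in this basis. The basis has at most $d^2$ elements, so the Cauchy–Schwarz inequality bounds $P_\xi$ by $d^2$ times the sum of the basis projectors. Make the same choice for the partially conjugated vectors, whose projectors are the $P_\xi^\Gamma$.

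Let $\mathcal B$ be a set of exactly $2d^2$ labels containing both choices, and put
$$\rho_0=\frac1{2d^2}\sum_{\xi\in\mathcal B}P_\xi .$$
Then every label satisfies
$$P_\xi\leqslant2d^4\rho_0,\qquad P_\xi^\Gamma\leqslant2d^4\rho_0^\Gamma .\tag{A7}$$

By (1), exactly $s$ labels lie outside $\mathcal B$. Denote their projectors by $P_1,\dots,P_s$, and define
$$\rho(x)=\rho_0+\frac1{4s}\sum_{j=1}^sx_j\,(P_j-\rho_0).$$
This operator has trace one. For $x\in[-d^{-4},2]^s$, the total coefficient of $\rho_0$ is at least $1/2$. By (A7), the terms $x_jP_j/(4s)$ with $x_j<0$ sum to at least $-\rho_0/2$. Thus $\rho(x)\geqslant0$, and the same argument gives $\rho(x)^\Gamma\geqslant0$.

If $x\geqslant0$, then $\rho(x)$ is a mixture of product states. If $x_j<0$, apply (A6) to the weight $x_j/(4s)$ and use $s\leqslant d^4$. This gives $|x_j|=O\big(d^9\sqrt{\delta(\rho(x))}\big)$, which is (2). ∎
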